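# Guarantees Beyond the Tangent Kernel for Variational Quantum Algorithms with Guiding States

Claude

*Autonomous unpublished manuscript*

## Abstract

A guiding state gives a variational quantum algorithm a first prediction of a ground-state property. Existing guarantees for improving this prediction replace the circuit by its linearization. We ask whether training can also remove errors that the linearized circuit cannot represent. For large shallow lattice circuits with a spatially averaged observable, we prove that gradient descent with Gaussian noise and a weight penalty competes with every mixture of circuits whose angles are at most $r$, up to an error $\tilde O(r^3)$. Linearization gives only $O(r^2)$. The numbers of steps and samples are polynomial in $1/r$ and the light-cone size, and nothing is assumed about the kernel spectrum. The exponent three is sharp for this dynamics at low temperature: accuracy $r^{3+\gamma}$ can require superpolynomially many steps. Given exponentially many steps in a power of the inverse accuracy, the same dynamics reaches the global optimum, with no dependence on the number of qubits beyond the light-cone size. On a solvable spin family, training reduces a guiding error of order $\delta$ to $\tilde O(\delta^{3/2})$, while the linearized model gains essentially nothing.

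## Introduction

Learning algorithms can predict ground-state properties of a family of Hamiltonians $H(x)$ from a few solved instances [1, 2]. Nguyen and Kieferová [3] studied a variational version of this task, in which every instance comes with a *guiding state* within trace distance $\delta$ of the ground state. A shallow circuit, initialized near the identity, acts on the guide. It is trained so that a spatially averaged observable reproduces the labels. Their analysis linearizes the circuit at initialization, which turns training into a kernel method [4].

Other guarantees for wide shallow circuits also rest on linearization [5, 6], and second-order corrections to it have been computed perturbatively [7]. Convergence outside the kernel regime is known for heavily overparameterized circuits [8], and global optimization is efficient when the number of parameters is constant [9]. Without overparameterization, the loss can have many poor local minima [10, 11].

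For guiding states, linearization is a real restriction. At the identity, the tangent kernel sees only corrections $i[A,O]$ to the observable $O$. A typical defect of a mean-field guide, however, is that it overestimates the order parameter. Shrinking a magnetization is a second-order effect in the rotation angles. This suggests the question:

> *Can training provably remove errors of a guiding state that the tangent kernel cannot see?*

We show that it can, and we determine how far the gain extends for noisy gradient descent. Suppose the guide is corrected by some circuit, or random mixture of circuits, with angles at most $r$. Then polynomially many steps give error $\tilde O(r^3)$ (Theorem 1). Any accuracy $\varepsilon$, relative to the best circuit with arbitrary angles, is reached in $\exp(\mathrm{poly}(1/\varepsilon))$ steps (Theorem 2). Passing below order $r^3$ can be exponentially slow (Theorem 3). To our knowledge, these are the first optimality guarantees outside the kernel regime for gradient training of general shallow lattice circuits on arbitrary data.

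The closest quantum work is that of Melchor Hernandez, Pastorello and De Palma [12]. They prove a finite-time mean-field limit for an average of separate circuits, without an optimality statement. Classically, mean-field Langevin dynamics converges globally for averages of neurons with disjoint parameters [13–15]. Bai and Lee [16], building on [17], showed that second-order stationary points of sign-randomized two-layer networks compete with a quadratic model; see also [18]. Theorem 2 is an analogue of the first of these classical results, and Theorem 1 of the second.

Neither classical argument applies directly, because the light cones of a circuit overlap and its local terms are not exchangeable. General mixing bounds for Langevin dynamics are exponential in the number of parameters [19]. We avoid mixing altogether. Instead we combine a Fisher-information bound of Balasubramanian et al. [20] with convexity of the loss in the predictions and a decomposition of the lattice into cells.

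## Results

### Noisy Variational Quantum Algorithm with Guiding States

We use the learning task of [3]. An input $x\sim\mathcal D$ specifies a Hamiltonian with ground state $\rho(x)$ and a guiding state $\rho_0(x)$. The label is $y(x)=\mathrm{Tr}[O\rho(x)]$, where $O=\frac1K\sum_{\ell=1}^K O_\ell$ and $\|O_\ell\|\le1$.

The circuit $U(\theta)$, with $\theta\in\mathbb R^d$, consists of fixed gates and rotations $e^{-i\theta_jG_j/2}$. Each $G_j$ is Hermitian with $G_j^2=I$, and each angle is used once. The gates and generators may depend on $x$. The model is

$$f_\theta(x)=\frac1K\sum_{\ell=1}^K\phi_\ell(\theta,x),\qquad \phi_\ell(\theta,x)=\mathrm{Tr}\big[O_\ell\,U(\theta)\rho_0(x)U(\theta)^\dagger\big].$$

**Definition 1.** *The model is $w$-local in $D$ dimensions if there are sets $S_\ell\subseteq\{1,\dots,d\}$ and positions $z_j\in\mathbb Z^D$ such that:*

1. *$\phi_\ell$ depends only on the angles in $S_\ell$;*
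2. *$|S_\ell|\le w$, and the positions in $S_\ell$ have $\ell_\infty$-diameter at most $w$;*
3. *each index lies in at least one and at most $w$ of the sets $S_\ell$;*
4. *each position is used at most $w$ times.*

In particular $d\le wK$. For a geometrically local observable, the alternating layered ansatz of [3] has $D=1$ and $w=\mathrm{polylog}(n)$ on $n$ qubits. Any constant-depth lattice circuit has $w=O(1)$.

We measure performance by

$$\mathcal R(\theta)=\mathbb E_{x\sim\mathcal D}\,|f_\theta(x)-y(x)|,$$

and write $\mathcal R_{\mathcal S}$ for the same average over a sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^M$. Our benchmarks are *mixtures of circuits*. For a distribution $\nu$ on angle vectors, let $f_\nu=\mathbb E_{s\sim\nu}f_s$, and define $\mathcal R(\nu)$ and $\mathcal R_{\mathcal S}(\nu)$ using $f_\nu$. Mixtures include single circuits, and also random-unitary channels such as weak dephasing. If $U(0)=I$, the trivial circuit already has error at most $2\delta$. The role of the guide is to make benchmarks with small angles useful.

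The training objective is

$$F(\theta)=K\Phi(\theta)+\sum_{j=1}^dP(\theta_j),\qquad \Phi(\theta)=\frac1M\sum_{i=1}^M h\big(f_\theta(x_i)-y_i\big),\qquad h(z)=\sqrt{\varepsilon^2+z^2}.$$

For $\alpha\in[0,1)$ and $\lambda\ge0$, the penalty $P$ is defined by

$$P(0)=P'(0)=0,\qquad P''(t)=\lambda\min(|t|,1)^\alpha .$$

The choice $\alpha=0$ is ordinary weight decay. In general $P(t)$ is proportional to $|t|^{2+\alpha}$ near zero.

**Algorithm 1: Noisy training with guiding states**

*Input:* sample $\mathcal S$, step size $\eta$, temperature $\tau$, scale $\kappa\in(0,1]$, horizon $T$.

1. Draw $\theta(0)\sim\mathcal N(0,\kappa^2I)$.
2. Draw $k$ uniformly from $\{0,\dots,T-1\}$ and $\eta'$ uniformly from $(0,\eta]$.
3. For $t=0,\dots,k-1$, draw a fresh $\xi\sim\mathcal N(0,I)$ and set $\theta(t+1)=\theta(t)-\eta\nabla F(\theta(t))+\sqrt{2\eta\tau}\,\xi$.
4. Make one more step with $\eta'$ in place of $\eta$, and return the result $\hat\theta$.

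### Theoretical Guarantee

Fix $\varepsilon\in(0,1]$ and put $b=\lceil Dw^3/\varepsilon\rceil$ and $q=wb^D$. Both upper bounds assume that the system is large:

$$K\ge w^3q/\varepsilon^2. \tag{1}$$

They share the statistical term $\varsigma_M=5\sqrt{w\ln(5wM)/M}$. Expectations are over the sample and the algorithm, and $C_D$ depends only on $D$.

**Theorem 1 (Convergence beyond linearization).** *Assume (1) and let $\alpha\in[0,1)$. There are $\lambda$, $\eta$, $\tau\le\varepsilon$ and*

$$T\le C_D\Big(\frac{w}{(1-\alpha)\varepsilon}\Big)^{C_D}\ln\frac2\kappa,$$

*depending only on $D,w,\alpha,\varepsilon,\kappa$, such that for every distribution $\nu$ on $[-1,1]^d$,*

$$\mathbb E\,\mathcal R(\hat\theta)\le\mathcal R(\nu)+\frac{400\,w^3}{(1-\alpha)^3}\cdot\frac1K\sum_{j=1}^d\mathbb E_{s\sim\nu}|s_j|^{2+\alpha}+10\varepsilon+\varsigma_M .$$

For $r\in(0,1]$, take $\alpha=1-1/\ln(e/r)$, so that $r^{2+\alpha}\le er^3$. Then for every $\nu$ on $[-r,r]^d$,

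$$\mathbb E\,\mathcal R(\hat\theta)\le\mathcal R(\nu)+1100\,w^4r^3\ln^3(e/r)+10\varepsilon+\varsigma_M. \tag{2}$$

With $\varepsilon=r^3$, the required system size, sample size and number of steps are polynomial in $w/r$. The initialization $\kappa=\tilde O(\delta/n)$ of [3] costs only a logarithmic factor. By comparison, the linearization at zero approximates $f_\nu$ to within $w^2r^2/2$, and Corollary 1 below shows that it can do no better than order $r^2$.

With more steps, the restriction on the angles disappears.

**Theorem 2 (Global convergence).** *Assume (1) and let $\alpha=0$. There are $\eta$, $\lambda=\tau\le\varepsilon$ and*

$$T\le\exp\!\Big(C_D\,w^{3D+3}\varepsilon^{-D-1}\ln\frac{2w}\varepsilon\Big)\ln\frac2\kappa,$$

*depending only on $D,w,\varepsilon,\kappa$, such that for every distribution $\nu$ on $\mathbb R^d$,*

$$\mathbb E\,\mathcal R(\hat\theta)\le\mathcal R(\nu)+10\varepsilon+\varsigma_M.$$

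At constant depth, poor local minima therefore delay noisy training by an amount that does not grow with the system. Both theorems also hold for every fixed sample, with $\mathcal R_{\mathcal S}$ in place of $\mathcal R$ and without $\varsigma_M$.

The next result shows that the cubic term in (2) marks a real change in the behaviour of the algorithm.

**Theorem 3 (Cubic threshold).** *For every $r\in(0,1]$ and every $K$, there is a $3$-local instance on $3K$ qubits such that the circuit with all angles equal to $r$ has zero error, and the following holds. Run Algorithm 1 with*

$$\varepsilon\le r^3/40,\qquad 0\le\tau\le\varepsilon,\qquad \kappa^2\le\varepsilon,\qquad \eta\le1/(1+\lambda),$$

*and any $\alpha,\lambda$. Then $\mathcal R(\hat\theta)\ge r^3/40$ with probability at least $1/2$, unless*

$$T+1\ge\frac{r^3}{1200}\exp\!\big(2^{-18}r^3/\varepsilon\big).$$

For any fixed $\gamma>0$, accuracy $\varepsilon=r^{3+\gamma}$ thus costs $\exp(\Omega(r^{-\gamma}))$ steps in this regime. Taking $r=1$ shows that the dependence on $1/\varepsilon$ in Theorem 2 cannot be made polynomial at temperatures $\tau\le\varepsilon$.

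### A Solvable Example

Let $n$ be even, and consider the dimerized Ising chain

$$H_0=-\sum_jZ_j-\tfrac32\sum_{j\text{ odd}}X_jX_{j+1}.$$

Its unique ground state $\sigma$ has magnetization $4/5$ along $z$. For Haar-random $x\in SU(2)$, put $W_x=x^{\otimes n}$ and

$$H(x)=W_xH_0W_x^\dagger,\qquad \rho_0(x)=W_x\big[(1-\delta)\sigma+\delta|0^n\rangle\langle0^n|\big]W_x^\dagger,\qquad O=\frac1n\sum_jZ_j.$$

This guide is within trace distance $\delta$ of the ground state, as [3] requires, and it is slightly too ordered. Take any $w$-local circuit made of $x$-independent Pauli rotations that includes an $X$ rotation on each qubit.

**Corollary 1.** *For $\delta\in(0,1]$, the untrained guide has error $\delta/10$. Moreover:*

1. *The model linearized at $\theta(0)$, with $\|\theta(0)\|_\infty\le1$, has error at least $\delta/10-5w^2\|\theta(0)\|_\infty$ at every $\theta\in[-\pi,\pi]^d$.*
2. *If $n,M\ge\mathrm{poly}(w/\delta)$, Algorithm 1 reaches expected error $O\big(w^4\delta^{3/2}\ln^3(e/\delta)\big)$ in $\mathrm{poly}(w/\delta)\ln(2/\kappa)$ steps.*

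At the initialization scale of [3], the possible gain in part 1 is $\tilde O(\delta/n)$. The benchmark used in part 2 is a dephasing channel. The trained unitary circuit thus matches the effect of a noise channel on the averaged observable.

## Discussion

The normalization $1/K$ of the observable gives the tangent kernel a trace of at most $w^3/K$. Appreciable learning therefore happens only at times of order $K$, up to factors of $w$. For $K=\Theta(n)$, the linearization error bound of [3] is no longer suppressed by $n$ at such times. Our results show a different benefit of system size. Each cell changes the prediction only slightly, so it effectively optimizes a linear function of its own output. Convexity then combines these local optimizations into a global guarantee.

The results have several limitations. The polynomial in Theorem 1 is not optimized: for fixed $w$ and $\alpha$, our choices give $T=O(\varepsilon^{-4D-7}\ln(2/\kappa))$. Condition (1) restricts the accuracy to a small inverse power of $n$. Gradients are taken to be exact, and the cost of one step grows with the system. We claim no quantum advantage.

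Algorithm 1 also differs from that of [3] in its loss, its penalty and its noise. We do not know whether noiseless gradient descent satisfies (2). Theorem 3 concerns a constant temperature $\tau\le\varepsilon$, and annealing might lower the threshold.

## Methods

### Notations

We write $|\cdot|$ for the Euclidean norm. For a set $B$ of indices, $v_B$ is the vector $v$ with all entries outside $B$ set to zero. The Gibbs density is $p_*\propto e^{-F/\tau}$. For a smooth positive density $p$, define

$$u=\nabla F+\tau\nabla\ln p=\tau\nabla\ln(p/p_*),\qquad J(p)=\tau^{-1}\mathbb E_p|u|^2 .$$

Thus $J(p)/\tau$ is the Fisher information of $p$ relative to $p_*$. We let $\bar J$ be the average, over $(k,\eta')$, of $J$ evaluated at the conditional law of $\hat\theta$. Finally, $\Lambda=w^2+w^3/\varepsilon+\lambda$.

### Frozen Potential and Cells

As in mean-field analyses [14, 15], we linearize the loss in the *predictions* and leave the circuit nonlinear. At a point $\theta$, set $a_i=h'(f_\theta(x_i)-y_i)\in[-1,1]$, and define

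$$V_\theta(s)=\sum_\ell V_{\theta,\ell}(s),\qquad V_{\theta,\ell}(s)=\frac1M\sum_ia_i\phi_\ell(s,x_i),\qquad \Gamma(\theta,s)=V_\theta(\theta)-V_\theta(s).$$

Derivatives of $V_\theta$ are always taken in $s$, with the $a_i$ held fixed.

**Lemma 1.**

(a) *Each $V_{\theta,\ell}$ and all its partial derivatives are bounded by $1$ in absolute value.*

(b) *We have $\nabla F(\theta)=\nabla V_\theta(\theta)+(P'(\theta_j))_j$ and*

$$\nabla^2F(\theta)=\nabla^2V_\theta(\theta)+Q+\mathrm{diag}(P''(\theta_j)),\qquad |Q_{jk}|\le \frac{w^2}{K\varepsilon}.$$

*Moreover $\|\nabla^2F\|\le\Lambda$.*

(c) *For every $\nu$, $\ \mathcal R_{\mathcal S}(\theta)\le\mathcal R_{\mathcal S}(\nu)+\varepsilon+K^{-1}\mathbb E_{s\sim\nu}\Gamma(\theta,s)$.*

It therefore suffices to bound $\Gamma$, which is a sum of local terms. We split this sum using the shifting method of Hochbaum and Maass [21].

**Lemma 2.** *The indices can be partitioned into cells of size at most $q$ so that at most $\varepsilon K/w^2$ of the sets $S_\ell$ meet more than one cell.*

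We fix such a partition, and call those sets $S_\ell$ *cut*.

### Stationarity of Noisy Gradient Descent

The algorithm need not approach $p_*$, but its Fisher information per site becomes small quickly. The next lemma specializes the main theorem of [20].

**Lemma 3.** *Let $0<\tau\le\lambda$ and $\zeta\in(0,1]$, and choose*

$$\eta=\frac{\zeta}{16w\Lambda^2},\qquad T=\Big\lceil\frac4{\zeta\eta}\Big(\frac{3+\lambda w}\tau+w\ln\frac2\kappa\Big)\Big\rceil .$$

*Then $\bar J\le\zeta K$.*

Small Fisher information is known to control the gradient [22]. We need it to control negative curvature as well, in all cells at once. Second-order guarantees for perturbed gradient descent [23] concern the least eigenvalue of the Hessian, and their step count grows with the extensive range of $F$. The following averaged statement avoids that growth. Write $\bar t$ for the number $t$ clipped to $[-1,1]$.

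**Lemma 4.** *Let $p$ be the law of $\hat\theta$ given $(k,\eta')$. Fix $s\in[-1,1]^d$, and let $v_j(\theta)=s_j-\bar\theta_j$. Then*

$$-\sum_B\mathbb E_p\Big[\nabla F\cdot v_B+\tfrac12v_B^\top\nabla^2F\,v_B\Big]\le\frac q2J(p)+4q\sqrt{d\tau\,\big(J(p)+2\Lambda d\big)},$$

*where the sum runs over the cells.*

### Proofs of Convergence and Generalization

For Theorem 1, we expand $V_\theta$ to second order in the direction of the benchmark. Lemma 4 controls the first two orders. The penalty absorbs the third-order remainder, in the spirit of cubic regularization [24]. It can do so because its exponent is strictly below three.

For Theorem 2, we replace the expansion by a log-Sobolev inequality inside each cell. Deducing local equilibrium from small entropy production goes back to Holley [25]; see [26, 27] for algorithmic versions.

Generalization follows from a covering argument like that of [28], applied to one light cone at a time.

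**Lemma 5.** $\ \mathbb E_{\mathcal S}\sup_\theta\big[\mathcal R(\theta)-\mathcal R_{\mathcal S}(\theta)\big]\le\varsigma_M$.

Complete proofs are given in Supplementary Notes 1–4.

---

# Supplementary Information

## Supplementary Note 1: Proofs of Lemmas 1–5

**Proof of Lemma 1.** (a) Differentiating $\phi_\ell$ in $\theta_j$ inserts the map $-\frac i2[G_j,\cdot]$ into the circuit. This map does not increase the trace norm. Hence $\phi_\ell$ and all its partial derivatives are bounded by $1$. The same holds for $V_{\theta,\ell}$, since $|a_i|\le1$.

(b) The chain rule gives both formulas, with

$$Q=\frac KM\sum_ih''\big(f_\theta(x_i)-y_i\big)\,\nabla f_\theta(x_i)\nabla f_\theta(x_i)^\top .$$

Since $0\le h''\le1/\varepsilon$ and $|\partial_jf_\theta|\le w/K$, the bound on $Q_{jk}$ follows. The absolute row sums of $\nabla^2V_\theta$ are at most $w^2$. Those of $Q$ are at most $dw^2/(K\varepsilon)\le w^3/\varepsilon$. Finally, $0\le P''\le\lambda$.

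(c) Convexity of $h$ gives

$$h\big(f_\nu(x_i)-y_i\big)\ge h\big(f_\theta(x_i)-y_i\big)+a_i\big(f_\nu(x_i)-f_\theta(x_i)\big).$$

Average over $i$ and use $|z|\le h(z)\le|z|+\varepsilon$. ∎

**Proof of Lemma 2.** Tile $\mathbb Z^D$ by cubes of side $b$ with a uniformly random shift, and group the indices by cube. Each group has at most $wb^D=q$ elements. In each coordinate direction, $S_\ell$ is split with probability at most $w/b$. The expected number of cut sets is therefore at most $DwK/b\le\varepsilon K/w^2$, and some shift achieves this bound. ∎

**Proof of Lemma 3.** We use the following result [20, Theorem 2]. Let $W\in C^2(\mathbb R^d)$ have an $L$-Lipschitz gradient, with $e^{-W}$ integrable. Let $\mu_t$ be the law of Langevin Monte Carlo for $W$ with step $h_0<1/(6L)$, interpolated between iterates by partial steps. Then

$$\frac1{Th_0}\int_0^{Th_0}\mathrm{FI}(\mu_t\|p_*)\,dt\le\frac{2\,\mathrm{KL}(\mu_0\|p_*)}{Th_0}+8L^2dh_0,\qquad p_*\propto e^{-W}.$$

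Algorithm 1 is this process with $W=F/\tau$, $L=\Lambda/\tau$ and $h_0=\eta\tau$, stopped at a uniformly random time. Our step size satisfies $\eta<1/(6\Lambda)$. Multiplying by $\tau$ gives

$$\bar J\le\frac{2\,\mathrm{KL}(\mu_0\|p_*)}{T\eta}+8\Lambda^2d\eta. \tag{S1}$$

We have $0\le\Phi\le3$ and $\frac\lambda2(|t|-1)_+^2\le P(t)\le\frac\lambda2t^2$. Since $\tau\le\lambda$, it follows that $\int e^{-P/\tau}\le2+\sqrt{2\pi}\le5$. Therefore

$$\mathrm{KL}(\mu_0\|p_*)\le\frac{3K+\lambda d/2}\tau+d\ln\frac5{\sqrt{2\pi e}\,\kappa}\le K\Big(\frac{3+\lambda w}\tau+w\ln\frac2\kappa\Big).$$

With the stated $\eta$ and $T$, each term in (S1) is at most $\zeta K/2$. ∎

**Proof of Lemma 4.** The law $p$ is a Gaussian convolution of a law with finite moments of all orders. Let $X$ be a locally Lipschitz vector field such that $X$ and its derivative grow at most polynomially. Integration by parts gives

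$$\mathbb E_p[\nabla F\cdot X]=\mathbb E_p[u\cdot X]+\tau\,\mathbb E_p[\operatorname{div}X]. \tag{S2}$$

Write $J=J(p)$. First take $X=\nabla F$. Using $u\cdot\nabla F\le\frac12|u|^2+\frac12|\nabla F|^2$ and $\Delta F\le\Lambda d$, we get $\mathbb E|\nabla F|^2\le\tau(J+2\Lambda d)$. Hence

$$\mathbb E\|\nabla F\|_1\le\sqrt{d\tau(J+2\Lambda d)}. \tag{S3}$$

Next fix a cell $B$. Put $g=\nabla F\cdot v_B$ and take $X=g\,v_B$. Let $B'=\{j\in B:|\theta_j|<1\}$. Almost everywhere, $\partial_jv_j=-1$ for $j\in B'$ and $\partial_jv_j=0$ for the other $j\in B$. Therefore

$$\operatorname{div}X=v_B^\top\nabla^2F\,v_B-\nabla F\cdot v_{B'}-|B'|\,g .$$

Substituting into (S2),

$$\mathbb E\big[v_B^\top\nabla^2F\,v_B\big]=\frac1\tau\,\mathbb E\big[g^2-g\,(u\cdot v_B)\big]+\mathbb E\big[\nabla F\cdot v_{B'}+|B'|\,g\big].$$

Since $|v_j|\le2$, we have

$$g^2-g\,(u\cdot v_B)\ge-\tfrac14(u\cdot v_B)^2\ge-q|u_B|^2 .$$

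Also $|g|$ and $|\nabla F\cdot v_{B'}|$ are both at most $2\|(\nabla F)_B\|_1$. Summing over cells, the left side of the lemma is at most $\frac q2J+(3+q)\,\mathbb E\|\nabla F\|_1$. Now apply (S3) and $3+q\le4q$. ∎

**Proof of Lemma 5.** By symmetrization and contraction [29, Lemmas 26.2 and 26.9], the left side is at most twice the expected Rademacher complexity of $\{f_\theta\}$. This complexity is at most the average over $\ell$ of the complexities of the classes $\{\phi_\ell(\theta,\cdot)\}$.

Each $\phi_\ell$ depends on at most $w$ angles, and is $2\pi$-periodic and $1$-Lipschitz in each. A grid with $N=\lceil\pi w\sqrt M\rceil\le5wM$ points per angle approximates it uniformly to within $1/\sqrt M$. By Massart's lemma, each complexity is at most $\big(1+\sqrt{2w\ln N}\big)/\sqrt M$. Twice this quantity is at most $\varsigma_M$. ∎

## Supplementary Note 2: Proof of Theorem 1

Put $c=\frac{1-\alpha}{2(1+\alpha)}$, so that $\frac{1-\alpha}4\le c\le\frac12$. We first record the property of the penalty that the proof needs.

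**Lemma SI.1.** *For $t\in\mathbb R$, $|s|\le1$ and $v=s-\bar t$,*

$$P'(t)\,v+\tfrac12P''(t)\,v^2\le\lambda\Big(-\frac c2|\bar t|^{2+\alpha}+\frac{|s|^{2+\alpha}}{c^2}\Big).$$

*Proof.* By symmetry, assume $t\ge0$. If $t>1$, then $v\le0$, $P'(t)\ge P'(1)$ and $P''(t)=P''(1)$. So it suffices to treat $t\le1$. In that range the left side equals

$$\lambda t^\alpha\Big(-ct^2-\frac\alpha{1+\alpha}\,ts+\frac{s^2}2\Big)\le\lambda t^\alpha\Big(-\frac{3c}4t^2+\frac{s^2}{2c}\Big).$$

Here we used $\frac12t|s|\le\frac c4t^2+\frac{s^2}{4c}$ and $c\le\frac12$.

If $t\ge\sqrt2|s|/c$, then $t^\alpha s^2/(2c)\le\frac c4t^{2+\alpha}$. Otherwise $t^\alpha\le\sqrt2|s|^\alpha/c$, and so $t^\alpha s^2/(2c)\le|s|^{2+\alpha}/c^2$. The claim follows in both cases. ∎

Choose

$$\lambda=\frac{6w^3}c,\qquad \tau=\frac{\varepsilon^2}{49q^2w^2\Lambda},\qquad \zeta=\frac\varepsilon q,$$

and take $\eta$ and $T$ from Lemma 3. Then $\tau\le\min(\varepsilon,\lambda)$, and $T$ satisfies the stated bound.

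Fix the sample and a point $s\in[-1,1]^d$. For a given $\theta$, write $V=V_\theta$, $A=\nabla^2V(\theta)$ and $v=s-\bar\theta$.

**Step 1: Expansion.** The point $\theta+v$ differs from $s$ only at indices with $|\theta_j|>1$. Each such index affects at most $w$ terms of $V$, each by at most $2$. Hence

$$|V(\theta+v)-V(s)|\le2w\sum_j|\bar\theta_j|^3 .$$

By Lemma 1(a), the remainder of the second-order expansion of $V(\theta+v)$ at $\theta$ is at most

$$\frac16\sum_\ell\Big(\sum_{j\in S_\ell}|v_j|\Big)^3\le\frac{w^3}6\sum_j|v_j|^3\le\frac{2w^3}3\sum_j\big(|\bar\theta_j|^3+|s_j|^3\big).$$

Combining the two estimates,

$$\Gamma(\theta,s)\le-\nabla V(\theta)\cdot v-\tfrac12v^\top Av+3w^3\sum_j\big(|\bar\theta_j|^3+|s_j|^3\big). \tag{S4}$$

**Step 2: Splitting into cells.** Only cut sets contribute to $v^\top Av-\sum_Bv_B^\top Av_B$, and each contributes at most $4w^2$ in absolute value. By Lemma 2,

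$$\tfrac12\Big|v^\top Av-\sum_Bv_B^\top Av_B\Big|\le2\varepsilon K .$$

By Lemma 1(b) and condition (1),

$$\tfrac12\sum_Bv_B^\top Qv_B\le\frac{2w^2}{K\varepsilon}\sum_B|B|^2\le\frac{2w^3q}\varepsilon\le2\varepsilon K.$$

We now use Lemma 1(b) to express the derivatives of $V$ through those of $F$. This gives

$$-\nabla V(\theta)\cdot v-\tfrac12v^\top Av\le-\sum_B\Big[\nabla F\cdot v_B+\tfrac12v_B^\top\nabla^2F\,v_B\Big]+\sum_j\Big[P'(\theta_j)v_j+\tfrac12P''(\theta_j)v_j^2\Big]+4\varepsilon K .$$

**Step 3: Absorbing the remainder.** Apply Lemma SI.1 to the sum over $j$. Since $\lambda c/2=3w^3$ and $|\bar\theta_j|\le1$, its negative term cancels the term $3w^3|\bar\theta_j|^3$ in (S4). The total coefficient of $|s_j|^{2+\alpha}$ is at most $(6c^{-3}+3)w^3\le400w^3(1-\alpha)^{-3}$. Thus, for every $\theta$,

$$\Gamma(\theta,s)\le-\sum_B\Big[\nabla F\cdot v_B+\tfrac12v_B^\top\nabla^2F\,v_B\Big]+\frac{400w^3}{(1-\alpha)^3}\sum_j|s_j|^{2+\alpha}+4\varepsilon K. \tag{S5}$$

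**Step 4: Averaging.** The bound in Lemma 4 is concave in $J$, so it remains valid after averaging over $(k,\eta')$, with $\bar J$ in place of $J$. Lemma 3 gives $\bar J\le\varepsilon K/q$. In particular $\bar J+2\Lambda d\le3\Lambda wK$. The first term of (S5) therefore has expectation at most

$$\frac{\varepsilon K}2+7qwK\sqrt{\tau\Lambda}=\frac32\,\varepsilon K .$$

Average (S5) over $s\sim\nu$ and apply Lemma 1(c). We obtain

$$\mathbb E\,\mathcal R_{\mathcal S}(\hat\theta)\le\mathcal R_{\mathcal S}(\nu)+\frac{400w^3}{(1-\alpha)^3K}\sum_j\mathbb E_\nu|s_j|^{2+\alpha}+\frac{13}2\,\varepsilon .$$

Finally, average over the sample. Since $\mathbb E\,\mathcal R_{\mathcal S}(\nu)=\mathcal R(\nu)$, Lemma 5 completes the proof. ∎

## Supplementary Note 3: Proof of Theorem 2

Choose

$$\sigma_0=\frac\varepsilon{w^2},\qquad \lambda=\tau=\frac\varepsilon{w\,(5+\ln(1/\sigma_0))},\qquad \zeta=\varepsilon\,e^{-2wq/\tau},$$

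and take $\eta$ and $T$ from Lemma 3. This gives the stated bound on $T$. Now $p_*\propto e^{-K\Phi/\tau}g_0$, where $g_0$ is the standard Gaussian density.

By periodicity we may assume that $\nu$ is supported on $[-\pi,\pi]^d$. Fix $s$ in this cube. Let $\theta^B$ denote $\theta$ with its entries in the cell $B$ replaced by those of $s$. Let $p$ be the law of $\hat\theta$ given $(k,\eta')$.

**Step 1: Replacing one cell gains little.** Fix the angles outside $B$, and let $E$ be $K\Phi$ as a function of the angles in $B$. Then $|\partial_jE|\le w$, and $E$ has oscillation at most $2wq$. Let $p_B$ and $p_{*B}\propto e^{-E/\tau}g_0$ be the conditional densities of $p$ and $p_*$.

The standard Gaussian satisfies $\mathrm{KL}\le\frac12\mathrm{FI}$. Multiplying a density by $e^{-W}$ and normalizing multiplies this constant by at most $e^{\sup W-\inf W}$ [30]. The gradient of $\ln(p_B/p_{*B})$ is $u_B/\tau$. Averaging over the outside angles therefore gives

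$$\tau\,\mathbb E\,\mathrm{KL}(p_B\|p_{*B})\le\frac{e^{2wq/\tau}}{2\tau}\,\mathbb E_p|u_B|^2. \tag{S6}$$

For every density $\mu$ on the cell,

$$\mathbb E_\mu E+\tau\,\mathrm{KL}(\mu\|g_0)=\tau\,\mathrm{KL}(\mu\|p_{*B})-\tau\ln\int e^{-E/\tau}g_0 .$$

Apply this identity to $p_B$, and to the Gaussian $\mu$ centred at $s_B$ with covariance $\sigma_0^2I$. The latter satisfies

$$\mathbb E_\mu E\le E(s_B)+w|B|\sigma_0,\qquad \mathrm{KL}(\mu\|g_0)\le|B|\,\big(5+\ln(1/\sigma_0)\big).$$

Subtract the two identities and discard the nonnegative terms $\mathrm{KL}(p_B\|g_0)$ and $\mathrm{KL}(\mu\|p_{*B})$. By the choice of $\sigma_0$ and $\tau$,

$$\mathbb E_{p_B}E-E(s_B)\le\frac{2\varepsilon|B|}w+\tau\,\mathrm{KL}(p_B\|p_{*B}).$$

Sum over cells and use (S6) and $d\le wK$:

$$\sum_B\mathbb E_p\big[K\Phi(\theta)-K\Phi(\theta^B)\big]\le2\varepsilon K+\tfrac12e^{2wq/\tau}J(p). \tag{S7}$$

**Step 2: Adding the gains.** Replacing one cell changes each prediction by at most $2w|B|/K$. Since $h''\le1/\varepsilon$,

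$$V_\theta(\theta)-V_\theta(\theta^B)\le K\Phi(\theta)-K\Phi(\theta^B)+\frac{2w^2|B|^2}{K\varepsilon}.$$

By (1), the last terms sum over cells to at most $2\varepsilon K$.

A set $S_\ell$ that is not cut contributes equally to $\Gamma(\theta,s)$ and to $\sum_B[V_\theta(\theta)-V_\theta(\theta^B)]$. A cut set meets at most $w$ cells, so its two contributions differ by at most $2+2w\le4w$. By Lemma 2, the total difference is at most $4\varepsilon K$. Hence

$$\Gamma(\theta,s)\le\sum_B\big[K\Phi(\theta)-K\Phi(\theta^B)\big]+6\varepsilon K .$$

Combine this with (S7), average over $(k,\eta')$, and use $\bar J\le\zeta K$. The result is $\mathbb E\,\Gamma(\hat\theta,s)\le\frac{17}2\varepsilon K$. Lemmas 1(c) and 5 now give the theorem, as in Supplementary Note 2. ∎

## Supplementary Note 4: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Group the qubits into $K$ triples. The guide is $|0\rangle^{\otimes3K}$, and the circuit applies $e^{-i\theta_jY_j/2}$ to each qubit. There is a single input, with

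$$H=-\sum_j(\cos r\,Z_j+\sin r\,X_j).$$

On each triple the observable is $O_\ell=-\frac14\big(\frac r4(Z_1+Z_2+Z_3)+X_1X_2X_3\big)$. The circuit with all angles equal to $r$ prepares the ground state exactly.

A triple with angles $\vartheta\in\mathbb R^3$ contributes

$$\phi(\vartheta)=-\frac r{16}\sum_{j=1}^3\cos\vartheta_j-\frac14\prod_{j=1}^3\sin\vartheta_j .$$

Using $\sin r\ge5r/6$ and $1-\cos r\le r^2/2$,

$$f_0-y=\tfrac14\Big(\sin^3r-\tfrac{3r}4(1-\cos r)\Big)\ge\frac{r^3}{20}.$$

Let $r_0=r/32$. On the ball $|\vartheta|\le r_0$, the diagonal entries of $\nabla^2\phi$ lie between $0.06\,r$ and $0.07\,r$. The off-diagonal entries in each row have absolute sum at most $r/64$. Thus $\frac r{32}I\preceq\nabla^2\phi\preceq I$ on this ball. Since $\nabla\phi(0)=0$, we also have $\phi\ge\phi(0)$ there.

Condition on $(k,\eta')$, so that the algorithm makes at most $T$ steps, each of size at most $\eta$. Call a triple *lost* once it has been outside the ball. Let $t_*$ be the first time at which more than a fraction $r^3/80$ of the triples is lost. Before $t_*$,

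$$f_\theta-y\ge\frac{r^3}{20}-2\cdot\frac{r^3}{80}=\frac{r^3}{40}\ge\varepsilon. \tag{S8}$$

Consequently $a=h'(f_\theta-y)\in[\frac12,1]$ before $t_*$.

The drift of a triple is $a\nabla\phi(\vartheta)+(P'(\vartheta_j))_j$. Inside the ball and before $t_*$, it equals $\mathsf M\vartheta$ for a symmetric matrix with $mI\preceq\mathsf M\preceq(1+\lambda)I$, where $m=r/64$. So the deterministic part of a step of size $\eta_t\le\eta$ multiplies $|\vartheta|$ by at most $1-\eta_tm$.

Set $\beta=m/(4\varepsilon)$, and let $\xi$ be a standard Gaussian in $\mathbb R^3$. Since $4\beta\eta_t\tau\le\eta_tm\le1/64$, a Gaussian integral gives, for $|z|\le(1-\eta_tm)|\vartheta|$,

$$\mathbb E\,e^{\beta|z+\sqrt{2\eta_t\tau}\,\xi|^2}\le(1-\eta_tm)^{-3/2}\,e^{\beta|z|^2/(1-\eta_tm)}\le e^{2\eta_tm}\,e^{(1-\eta_tm)\beta|\vartheta|^2}.$$

Fix a triple. Let $\mathcal A_t$ be the event that it is not lost before time $t$ and that $t_*\ge t$. Put $Y_t=\mathbb E\big[e^{\beta|\vartheta(t)|^2}\mathbf 1_{\mathcal A_t}\big]$. The event $\mathcal A_{t+1}\subseteq\mathcal A_t$ is determined at time $t$, and the contraction above holds on it. Jensen's inequality gives

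$$Y_{t+1}\le e^{2\eta_tm}\,Y_t^{\,1-\eta_tm}.$$

Since $\kappa^2\le\varepsilon$, we have $Y_0\le2^{3/2}\le e^2$. By induction, $Y_t\le e^2$ for all $t$.

The probability that the triple first becomes lost at time $t$, with $t\le t_*$, is therefore at most $e^{2-\beta r_0^2}$. Here $\beta r_0^2=2^{-18}r^3/\varepsilon$. Sum over $t$ and apply Markov's inequality to the lost fraction. The probability that $t_*$ occurs during the run is at most

$$80\,r^{-3}(T+1)\,e^{2-2^{-18}r^3/\varepsilon}.$$

This is below $1/2$ unless $T$ satisfies the bound in the theorem. If $t_*$ does not occur, then (S8) holds at the output. ∎

**Proof of Corollary 1.** The ground state of each dimer lies in the span of $|00\rangle$ and $|11\rangle$. It has $\langle Z\rangle=4/5$ and $\langle X\rangle=\langle Y\rangle=0$ on both sites. Let $\chi(x)=\langle0|x^\dagger Zx|0\rangle$, which is uniform on $[-1,1]$. Then

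$$y(x)=\tfrac45\chi(x),\qquad f_0(x)=\tfrac45(1+\delta/4)\,\chi(x),$$

so $\mathcal R(0)=\delta/10$.

*Part 1.* The linearization at zero is

$$f_0(x)+\mathrm{Tr}\big[\rho_0(x)\,i[A,O]\big],\qquad A=\tfrac12\sum_j\theta_jG_j .$$

Replace $x$ by $e^{i\varphi Z/2}x$ and average over $\varphi\in[0,2\pi)$. This substitution preserves the Haar measure, $f_0$ and $y$. The averaged guide commutes with $O$, so the second term averages to zero. By Jensen's inequality, the linearized error is at least $\mathcal R(0)$ for every $\theta$.

Now move the base point of the linearization along $t\,\theta(0)$, for $t\in[0,1]$. The linearized prediction at $\theta$ has $t$-derivative

$$\theta(0)^\top\nabla^2f_{t\theta(0)}(x)\,\big(\theta-t\,\theta(0)\big).$$

Its absolute value is at most $(\pi+1)\,w^2\|\theta(0)\|_\infty$, which proves the claim.

*Part 2.* Define $r\in[0,\pi/2)$ by $\cos r=1/(1+\delta/4)$. Then $r^2\le\tan^2r\le\delta$. Let $\nu$ set one $X$ rotation on every qubit to $+r$, or all of these to $-r$, with equal probability. All other angles are zero.

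Averaging over the sign maps $O$ to $\cos r\cdot O$. Hence $f_\nu=y$ and $\mathcal R(\nu)=0$. Apply (2) with radius $\sqrt\delta$ and $\varepsilon=\delta^{3/2}$. ∎
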